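# THE EXACT ITERATION COMPLEXITY OF THE FRANK-WOLFE ALGORITHM IN NONLINEAR FRACTIONAL PROGRAMMING

Claude

*Autonomous unpublished manuscript*

## Abstract

Mangasarian proved that the Frank-Wolfe algorithm converges for ratios φ/ψ satisfying suitable convexity and sign conditions. We give an explicit iteration bound under the same hypotheses. If the curvature constant C is finite, exact line search reaches accuracy ε within 2CΦ(K)/(ψ\*ε) steps, plus a logarithmic term. Here ψ\* is the denominator at a solution, K is the factor by which the denominator can exceed ψ\* on the initial level set, and Φ(K) = ln K − ln ln K + O(1) for large K. For every fixed K this bound is asymptotically exact as ε → 0, including its constant, in the worst case over all dimensions. On bounded polytopes, when C is known, a modified algorithm with one linear program per step removes the factor Φ(K).

## The Problem

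Let Γ be a compact convex set in $E^n$, and let φ and ψ be continuously differentiable on Γ, with ψ > 0. We study the program

$$(1)\qquad \theta^*=\min_{x\in\Gamma}\theta(x),\qquad \theta(x)=\frac{\varphi(x)}{\psi(x)}.$$

Negative denominators and unbounded polytopes, as allowed in [8], are reduced to this setting below. Given a starting point $x^1\in\Gamma$, put

$$\theta_1=\theta(x^1),\qquad \Delta=\theta_1-\theta^*,\qquad S=\{x\in\Gamma\mid\theta(x)\le\theta_1\},$$

$$\psi^*=\max\{\psi(x)\mid x\in\Gamma,\ \theta(x)=\theta^*\},\qquad K=\max_{x\in S}\frac{\psi(x)}{\psi^*}.$$

We call K the *denominator ratio*.

Mangasarian [8] showed that the Frank-Wolfe algorithm [5] solves (1) under conditions that make θ pseudo-convex. His theorem gives no rate. For convex programs (ψ ≡ 1) with curvature constant C, the classical estimate is 2C/ε steps [7].

The closest later results known to us concern star-convex [3] and quasar-convex [9] objectives. Under the conditions of [8], θ is quasar-convex with parameter $\psi^*/\max_\Gamma\psi\le 1/K$. The bound of Martínez-Rubio [9] is of order 1/ε, multiplied by the inverse square of this parameter and by a Lipschitz constant of ∇θ. Adapting the classical recursion directly to (1) gives the leading term $2CK/(\psi^*\varepsilon)$.

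We show that the true dependence on K is logarithmic, and we identify the exact leading coefficient. Two facts are responsible. (i) A step can make unusually little progress only where the denominator is large. (ii) A large denominator at one level of θ forces large Frank-Wolfe gaps at sufficiently higher levels. The delays therefore cannot all occur together.

The proof uses the parametric value function of Dinkelbach [4], which the algorithm never computes. Trading the value of this function against its slope is familiar from Radzik's analysis of Newton's method [12] and from level-set methods [1]. Wang, Chen and Xia [15] recently used its inverse to find minimax rates when each query solves a parametric subproblem exactly. Here a step solves only one linear program.

## The Value Function and the Size of the Denominator

For K ≥ 1, let $\mathcal A_K$ be the set of nonincreasing functions $a:(0,\infty)\to[1/K,1]$. For $a\in\mathcal A_K$ define

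$$(2)\qquad Q(m)=\sup_{y>m}\frac1y\int_m^y a(t)\,dt,\qquad R(m)=\frac{a(m)}{Q(m)}.$$

The definition gives

$$(3)\qquad \frac1K\le Q(m)\le a(m),\qquad 0\le Q(m)-Q(m')\le\frac{m'-m}{m}\quad(m<m').$$

In particular, Q is continuous and 1 ≤ R ≤ K. The constant that governs the algorithm is

$$(4)\qquad \Phi(K)=\sup_{a\in\mathcal A_K}\int_1^\infty\frac{R(m)}{m^2}\,dm.$$

The function Φ is nondecreasing, Φ(1) = 1 and Φ(K) ≤ K. Let W be Lambert's function, defined for t ≥ 0 by $W(t)e^{W(t)}=t$. In the Appendix we prove

$$(5)\qquad 1+W(K-1)\le\Phi(K)\le 5+W(K).$$

Thus Φ(K) = ln K − ln ln K + O(1) as K → ∞.

**Lemma 1.** Suppose $\psi^*=1$, and put

$$M(\lambda)=\max_{x\in S}\,[\lambda\psi(x)-\varphi(x)],\qquad\lambda\ge\theta^*.$$

Then M has an inverse of the form $H(m)=\theta^*+\int_0^m a(t)\,dt$ with $a\in\mathcal A_K$. Moreover,

$$(6)\qquad x\in S,\quad \lambda>\theta^*,\quad \theta(x)\le\lambda\quad\Longrightarrow\quad\psi(x)\le\frac1{Q(M(\lambda))}.$$

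*Proof:* M is a maximum of affine functions with slopes at most K. Also $M(\theta^*)=0$ and $M(\lambda)\ge\lambda-\theta^*$. Hence M is convex with all slopes in [1, K], which gives the form of H.

For (6), let $m=M(\lambda)$ and $y>m$. Then

$$y=M(H(y))\ge\psi(x)\,[H(y)-\theta(x)]\ge\psi(x)\,[H(y)-H(m)].$$

Divide by y and take the supremum. Q.E.D.

The next lemma shows that, although R may be as large as K, its averages are at most of order 1 + ln K.

**Lemma 2.** Let $a\in\mathcal A_K$ and s > 0. Let w be a positive function on [s, ∞) such that $mw(m)$ is nonincreasing. Put $m_q=\min\{m\ge s\mid Q(m)\le q\}$, and read $m_qw(m_q)$ as zero if there is no such m. Then

$$(7)\qquad \int_s^\infty(R-1-\ln R)\,w\,dm\le sw(s)\,[1-Q(s)]+\int_{1/K}^{Q(s)}m_qw(m_q)\,\frac{dq}{q}.$$

Consequently, for s ≤ T ≤ ∞,

$$(8)\qquad \int_s^TRw\,dm\le 2sw(s)\min\{\ln K,\ 1+\ln(KQ(s))\}+2\ln2\int_s^Tw\,dm.$$

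*Proof:* If $Q(m)\le q$ and $y>m$, then

$$\int_m^y(a-q)\,dt\le yQ(m)-(y-m)Q(m)=mQ(m).$$

Since a is nonincreasing, taking the supremum over y gives

$$(9)\qquad \int_m^\infty(a-q)_+\,dt\le mQ(m).$$

Direct integration shows that

$$R(m)-1-\ln R(m)=\int_{Q(m)}^1\frac{(a(m)-q)_+}{q^2}\,dq.$$

Multiply by w(m), integrate over m ≥ s, and interchange the integrals. For fixed q the variable m runs over $[m_q,\infty)$. Since w is nonincreasing, (9) bounds the integral of $(a-q)_+w$ over this range by $m_qw(m_q)Q(m_q)$.

For $Q(s)\le q\le1$ we have $m_q=s$, and these q contribute at most $sw(s)[1-Q(s)]$. For the other q use $Q(m_q)\le q$. This proves (7).

The right side of (7) is at most $sw(s)[1-Q(s)+\ln(KQ(s))]$. Now (8) follows from

$$1-Q\le\min\{1,-\ln Q\},\qquad R\le2(R-1-\ln R)+2\ln2.$$

Q.E.D.

## The Frank-Wolfe Algorithm

Write $f_\lambda=\varphi-\lambda\psi$. Our only further assumption is

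**(A)** $f_\lambda$ is convex on Γ for each $\lambda\in[\theta^*,\theta_1]$.

The algorithm is that of [8], with its inexact line search. Fix 0 < σ ≤ 1 and write $\theta_k=\theta(x^k)$.

**(B)**

1. Find $v^k$ minimizing $\nabla\theta(x^k)v$ over $v\in\Gamma$.
2. Choose $x^{k+1}\in\Gamma$ such that
$$\theta_{k+1}\le(1-\sigma)\theta_k+\sigma\min_{x\in[x^k,v^k]}\theta(x).$$

*Exact line search* means that $x^{k+1}$ is a minimizer of θ on $[x^k,v^k]$. In that case we take σ = 1.

These assumptions cover all the cases in [8]. If ψ < 0, change the signs of φ and ψ. The conditions of [8] then say that φ is convex and that one of the following holds:

- ψ is affine;
- ψ is convex and φ ≤ 0;
- ψ is concave and φ ≥ 0.

In each case $f_\lambda$ is convex for every value λ of θ.

In [8] the polytope may be unbounded, provided that every linearized problem has an optimal vertex. Iterates chosen on the segments $[x^k,v^k]$ then stay in the convex hull X of $x^1$ and the vertices. Let $\bar x$ minimize θ on X, with value λ. The inequality $\nabla f_\lambda(\bar x)(v-\bar x)\ge0$ holds at all vertices v, and hence on Γ. By convexity $f_\lambda\ge0$ on Γ, so $\bar x$ is optimal on Γ. We may thus replace Γ by the compact set X.

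To measure smoothness, define for 0 ≤ γ ≤ 1 and m > 0

$$\omega(\gamma)=\max_{\substack{x,v\in\Gamma\\ \theta^*\le\lambda\le\theta_1}}\big[f_\lambda(x+\gamma(v-x))-f_\lambda(x)-\gamma\nabla f_\lambda(x)(v-x)\big],$$

$$g(m)=\max_{0\le\gamma\le1}[\gamma m-\omega(\gamma)],\qquad C=\sup_{0<\gamma\le1}\frac{2\omega(\gamma)}{\gamma^2}.$$

Uniform continuity of the gradients gives ω(γ) = o(γ), so g(m) > 0. Since ω ≥ 0, both g(m)/m and g(m) are nondecreasing. The constant C is finite if ∇φ and ∇ψ are Lipschitz. For affine ψ it is the usual curvature constant [7] of the numerator alone.

**Theorem 1 (Iteration Bound for Nonlinear Fractional Programs).** Assume (A). Suppose that after N steps of (B) we still have $\theta_{N+1}-\theta^*\ge\varepsilon>0$. Then

$$(10)\qquad \sigma N\le\frac{2\psi^*\varepsilon}{g(\psi^*\varepsilon)}\ln K+2\int_{\psi^*\varepsilon}^{K\psi^*\Delta}\frac{dm}{g(m)}.$$

If C is finite, then also

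$$(11)\qquad \sigma N\le\frac{2C\,\Phi(K)}{\psi^*\varepsilon}+2\ln\frac{K^2\Delta}{\varepsilon}.$$

*Proof:* Both assertions are unchanged when φ and ψ are divided by $\psi^*$. We therefore take $\psi^*=1$, and use M, H and a from Lemma 1.

Fix k ≤ N, and put $\lambda=\theta_k$ and $m=M(\lambda)$. We have $f_\lambda(x^k)=0$ and $\nabla f_\lambda(x^k)=\psi(x^k)\nabla\theta(x^k)$. By (A) and the choice of $v^k$,

$$\nabla f_\lambda(x^k)(v^k-x^k)\le\min_\Gamma f_\lambda\le-m.$$

Hence some $y\in[x^k,v^k]$ satisfies $f_\lambda(y)\le-g(m)$. Put $d=\lambda-\theta(y)$. Then

$$y\in S,\qquad d\,\psi(y)\ge g(m),\qquad\theta_{k+1}\le\lambda-\sigma d.$$

For $t\in[\lambda-\sigma d,\lambda]$ we have $\theta(y)\le t$ and $t>\theta^*$, so (6) gives $1/Q(M(t))\ge\psi(y)$. Also $g(M(t))\le g(m)$. Therefore

$$\int_{\theta_{k+1}}^{\theta_k}\frac{dt}{Q(M(t))\,g(M(t))}\ge\frac{\sigma d\,\psi(y)}{g(m)}\ge\sigma.$$

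Sum over k and substitute t = H(m). Since $M(\theta_{N+1})\ge\varepsilon$ and $M(\theta_1)\le K\Delta$,

$$(12)\qquad \sigma N\le\int_\varepsilon^{K\Delta}\frac{R(m)}{g(m)}\,dm.$$

Inequality (8) with w = 1/g now gives (10).

If C is finite, the choice γ = m/(m + C) yields

$$g(m)\ge\frac{m^2(2m+C)}{2(m+C)^2}\ge\frac{m^2}{m+2C}.$$

Thus (12) implies

$$\sigma N\le2C\int_\varepsilon^\infty\frac{R}{m^2}\,dm+\int_\varepsilon^{K\Delta}\frac Rm\,dm.$$

The first integral is at most Φ(K)/ε, by (4) applied to the function $m\mapsto a(\varepsilon m)$. The second is at most $2\ln K+2\ln(K\Delta/\varepsilon)$, by (8) with w = 1/m. Q.E.D.

The right side of (10) is finite for every ε > 0. Hence $\theta_k$ decreases to $\theta^*$ and every accumulation point is optimal, which is the convergence criterion of [8].

## Exactness of the Bound

Consider all problems (1), in all dimensions, that satisfy (A) and have $C\le\psi^*$, Δ ≤ 1 and denominator ratio at most K. Let N(ε, K) be the largest number of steps of (B), with exact line search, after which the error on such a problem can still be at least ε.

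**Theorem 2.** For each fixed K ≥ 1,

$$\lim_{\varepsilon\to0}\ \varepsilon\,N(\varepsilon,K)=2\Phi(K).$$

The lower bound is realized by problems in which Γ is a simplex, φ is convex with Lipschitz gradient, ψ is affine, and the counted steps involve no ties. It remains valid if each step minimizes θ over the convex hull of $x^1$ and all vertices found so far.

*Proof:* By (11) and the monotonicity of Φ, the upper limit is at most 2Φ(K). For the lower limit we prescribe a trajectory and then construct a numerator that produces it. The numerator is a smoothed maximum of affine functions. This general device is known from smoothing [10], lower bounds [6] and convex interpolation [14]; the norm chosen below is what preserves the constant.

*The trajectory.* Fix $a\in\mathcal A_K$, B > 1 and β > 1. We may assume that a = 1 on (0, 1), since this does not affect the integral in (4). Let M be the inverse of $m\mapsto\int_0^ma$, and put $P(t)=1/Q(M(t))$.

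Then M is Lipschitz, M(1) = 1 and M(t) ≥ t. The function P is continuous and nondecreasing, with values in [1, K]. By (2),

$$(13)\qquad (t'-t)P(t)\le M(t')\qquad(1\le t<t').$$

Set

$$J=\int_1^B\frac{P(t)}{M(t)^2}\,dt=\int_1^{M(B)}\frac{R(m)}{m^2}\,dm.$$

Let τ > 0 be small. All O- and o-estimates below refer to τ → 0 with a, K, B and β fixed. Starting from $t_0=B$, define

$$m_k=M(t_k),\qquad p_k=P(t_k),\qquad t_{k+1}=t_k-\frac{\tau m_k^2}{2p_k},$$

up to the last index n with $t_n\ge1$. For 0 ≤ k ≤ n we have $1\le m_k\le M(B)$, and the $p_k$ are nonincreasing. Consecutive values of $t_k$, and of $m_k$, differ by O(τ). By convergence of Riemann sums,

$$(14)\qquad \frac{n\tau}2=\sum_{k<n}(t_k-t_{k+1})\frac{p_k}{m_k^2}\longrightarrow J.$$

Let Γ be a simplex in $E^{n+1}$ with vertices $e_0,\dots,e_{n+1}$. Put $p_{n+1}=1$. Define affine functions ψ and $\ell_0,\dots,\ell_n$ by $\psi(e_j)=p_j$ and

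$$(15)\qquad \ell_k(e_j)-t_kp_j=\begin{cases}\tau^2,&j<k,\\0,&j=k,\\-\beta m_k,&j=k+1,\\-\beta m_k+\tau^2,&j>k+1.\end{cases}$$

There is a constant L, independent of τ, with $|\ell_k|\le L$ on Γ for all k.

*The numerator.* On sequences $s=(s_0,\dots,s_n)$ use the inner product whose norm is

$$\|s\|^2=\sum_{k=0}^{n-1}\frac{(s_{k+1}-s_k)^2}{m_k^2}+\tau^{3/2}\sum_{k=0}^ns_k^2.$$

Let $z_k$ be the vector with $\langle z_k,s\rangle=s_k$ for all s. The Cauchy-Schwarz inequality gives

$$(16)\qquad \|z_j-z_k\|^2\le\sum_{i=k}^{j-1}m_i^2\qquad(k<j).$$

Comparing $s_k^2$ with the smallest of the $s_i^2$, we also get

$$s_k^2\le\frac1{n+1}\sum s_i^2+2\Big(\sum s_i^2\Big)^{1/2}\Big(\sum(s_{i+1}-s_i)^2\Big)^{1/2}\le O(\tau^{-3/4})\,\|s\|^2.$$

Thus $\|z_k\|^2=O(\tau^{-3/4})$, uniformly in k. Put

$$\kappa=\tau/\beta,\qquad \eta=2\kappa\max_k\|z_k\|^2=O(\tau^{1/4}).$$

For a probability vector $\pi=(\pi_0,\dots,\pi_n)$ write $z_\pi=\sum\pi_kz_k$, and define

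$$(17)\qquad \varphi(x)=\max_\pi\Big\{\sum\pi_k\ell_k(x)+\frac\kappa2\Big(\sum\pi_k\|z_k\|^2-\|z_\pi\|^2\Big)\Big\}.$$

The $z_k$ are linearly independent, so the expression in braces is strongly concave in π. Hence φ is convex, with Lipschitz gradient $\sum\pi_k\nabla\ell_k$, where π is the unique maximizer. Also

$$\max_k\ell_k\le\varphi\le\max_k\ell_k+\eta.$$

A vector π is the maximizer exactly when every index in its support maximizes

$$(18)\qquad k\longmapsto \ell_k(x)+\frac\kappa2\|z_k-z_\pi\|^2.$$

In particular, each such index satisfies $\ell_k(x)\ge\max_j\ell_j(x)-\eta$.

*The algorithm follows the trajectory.* We claim that at $x=e_k$, with k ≤ n, the maximizer is concentrated on the index k. For k < j ≤ n and small τ, monotonicity of the $p_i$ and (16) give

$$\ell_k(e_k)-\ell_j(e_k)=(t_k-t_j)p_k-\tau^2\ge\frac\tau2\sum_{i=k}^{j-1}m_i^2-\tau^2\ge\frac\kappa2\|z_j-z_k\|^2.$$

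For j < k and small τ, (13) gives

$$\ell_k(e_k)-\ell_j(e_k)\ge\beta m_j-(t_j-t_k)p_k-\tau^2\ge\beta-1-\tau^2\ge\eta.$$

The claim follows from (18). Consequently $\theta(e_k)=t_k$, and $\nabla\theta(e_k)$ is a positive multiple of $\nabla(\ell_k-t_k\psi)$. By (15), the linear program at $e_k$ has the unique solution $e_{k+1}$.

For k < n, on the convex hull of $e_0,\dots,e_{k+1}$ we have

$$\varphi-t_{k+1}\psi\ge\ell_{k+1}-t_{k+1}\psi\ge0,$$

and the last inequality is strict except at $e_{k+1}$. So $e_{k+1}$ is the unique minimizer of θ on that hull, and also on $[e_k,e_{k+1}]$. Starting from $x^1=e_0$, either version of the algorithm therefore reaches $e_n$ after n steps, and $\theta(e_n)\ge1$.

On the other hand, $1\le t_k\le m_k$ implies, for small τ,

$$\varphi(e_{n+1})\le-(\beta-1)+\tau^2+\eta\le0.$$

Hence $\theta^*\le0$, and the error after n steps is at least 1.

*The curvature.* Write $\ell(x)=(\ell_0(x),\dots,\ell_n(x))$. By (15), the difference $\ell_{k+1}(e_j)-\ell_k(e_j)$ is $\beta m_k+O(\tau)$ if j = k + 1, and O(τ) otherwise. Since n = O(1/τ), we obtain

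$$(19)\qquad \|\ell(x)\|\le\beta+o(1),\qquad\sum_{k<n}|\ell_{k+1}(x)-\ell_k(x)|=O(1).$$

These estimates hold uniformly at the vertices, and hence, by convexity, uniformly on Γ.

Let $x,v\in\Gamma$ and $y=x+\gamma(v-x)$. Let π and π′ be the maximizers in (17) at x and y, and put

$$D=\varphi(y)-\varphi(x)-\gamma\nabla\varphi(x)(v-x).$$

At x, the expression in braces in (17), evaluated at π′, is at most $\varphi(x)-\frac\kappa2\|z_{\pi'}-z_\pi\|^2$. Hence

$$(20)\qquad D\le\gamma\sum_k(\pi'_k-\pi_k)\,[\ell_k(v)-\ell_k(x)]-\frac\kappa2\|z_{\pi'}-z_\pi\|^2.$$

If γ ≥ 8Lκ, this gives $D\le4L\gamma\le\gamma^2/(2\kappa)$.

If γ < 8Lκ, then $|\ell_k(y)-\ell_k(x)|\le16L^2\kappa$ for all k. Put

$$\eta'=\eta+32L^2\kappa,\qquad r_k=\big(\ell_k(x)-\max_j\ell_j(x)+\eta'\big)_+.$$

On the union of the supports of π and π′, the expression inside the parentheses is nonnegative. There $r_k$ and $\ell_k(x)$ differ by a constant, so we may replace $\ell_k(x)$ by $r_k$ in (20). This yields

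$$D\le\gamma\langle z_{\pi'}-z_\pi,\ \ell(v)-r\rangle-\frac\kappa2\|z_{\pi'}-z_\pi\|^2\le\frac{\gamma^2}{2\kappa}\|\ell(v)-r\|^2.$$

We have $0\le r_k\le\eta'$, and the total variation of r is O(1) by (19). Hence

$$\|r\|^2\le O(\eta')+\tau^{3/2}(n+1)\eta'^2=o(1).$$

The two cases together give $C\le(\beta+o(1))^2/\kappa\le\beta^4/\tau$ for small τ.

*Scaling.* Given a small ε, take $\tau=\beta^4\varepsilon$ and replace φ by εφ. Since 1 ≤ ψ ≤ K, the resulting problem has $C\le1\le\psi^*$ and denominator ratio at most K. It also has Δ = O(ε) ≤ 1, and its error after n steps is at least ε. By (14),

$$\liminf_{\varepsilon\to0}\varepsilon N(\varepsilon,K)\ge\frac{2J}{\beta^4}.$$

Let β → 1 and B → ∞, and take the supremum over a. Q.E.D.

Theorem 2 fixes K before ε tends to zero. The following example shows that the order (ln K)/ε is necessary uniformly in both parameters, even for a quadratic numerator.

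**Example.** Let K ≥ 1, 0 < ε ≤ 1/16 and n ≥ 1/(2ε). Put $t(x)=1-\sum x_i$ and

$$\Gamma=\{x\in E^n\mid x\ge0,\ t(x)\ge0\},\qquad\varphi=\tfrac12|x|^2+4\varepsilon Kt,\qquad\psi=1+(K-1)t.$$

Start at $x^1=0$. Then C = 2, 1 ≤ ψ ≤ K, $\theta_1=4\varepsilon$ and $\theta^*\le1/(2n)\le\varepsilon$.

A step toward the origin does not decrease t. Suppose that exact line search takes a step γ > 0 toward the i-th unit vector and arrives at x, with $\lambda=\theta(x)\in[0,4\varepsilon]$. From

$$0=f_\lambda(x)=\tfrac12|x|^2+(4\varepsilon-\lambda)Kt-\lambda(1-t)$$

we get $\frac12|x|^2\le\lambda$. Optimality of the step makes the linearization of $f_\lambda$ at x nonpositive at that unit vector; that is, $x_i-\frac12|x|^2-\lambda\le0$. Thus $\gamma\le x_i\le8\varepsilon$.

Each step therefore multiplies t by at least $1-8\varepsilon\ge e^{-12\varepsilon}$. After any $N\le(\ln K)/(12\varepsilon)$ steps we have Kt ≥ 1, and so $\theta\ge4\varepsilon Kt/(1+Kt)\ge2\varepsilon$. The error is still at least ε.

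## A Modified Algorithm

The factor Φ(K) can be removed by changing the linear program. Let $\Gamma=\{x\mid Gx\le b\}$ be bounded, and fix δ > 0 and N ≥ 1. Let $\varphi_k$ and $\psi_k$ be the linearizations of φ and ψ at $x^k$, and put

$$\alpha_k=\theta_1\psi_k-\varphi_k-\delta.$$

**(M)** For k = 1, …, N:

1. If $\alpha_k\le0$ on Γ, stop and return $x^1$. Otherwise let $v^k$ minimize $(\psi_k(v))_+/\alpha_k(v)$ over $\{v\in\Gamma\mid\alpha_k(v)>0\}$.
2. Put $x^{k+1}=x^k+\frac2{k+1}(v^k-x^k)$.

At the end, return the better of $x^1$ and $x^{N+1}$.

Step 1 is a single linear program, by the substitution of Charnes and Cooper [2]. For an affine function $h(v)=cv+c_0$ write $\hat h(y,t)=cy+c_0t$. Minimize r subject to

$$Gy\le tb,\qquad t\ge0,\qquad\hat\alpha_k(y,t)=1,\qquad r\ge0,\qquad r\ge\hat\psi_k(y,t).$$

Boundedness of Γ excludes t = 0. The program is infeasible exactly in the stopping case. Otherwise it has a solution, and $v^k=y/t$.

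Linear fractional subproblems are an old tool in this subject; see [13] for the classical methods. The role of the shift δ is to make the bound depend on $\psi^*$ and on no other value of ψ.

**Theorem 3.** Let Γ be a bounded polytope, assume (A), and let δ > 0 satisfy δ ≥ 2C/(N + 2). Then (M) returns a point x with

$$\theta(x)-\theta^*\le\delta/\psi^*.$$

In particular, if 0 < C < ∞, the choice δ = 2C/(N + 2) gives an error of at most $2C/(\psi^*(N+2))$, whatever the value of K.

*Proof:* Put $\lambda=\theta^*+\delta/\psi^*$ and $d=\theta_1-\lambda$. If d ≤ 0, then $x^1$ already has the required accuracy. Suppose d > 0, and let $x^*$ be a solution with $\psi(x^*)=\psi^*$. Then

$$f_{\theta_1}(x^*)=-\delta-d\psi^*,\qquad f_\lambda(x^*)=-\delta.$$

Both functions lie above their linearizations, so

$$\alpha_k(x^*)\ge d\psi^*>0,\qquad\alpha_k(x^*)\ge d\,\psi_k(x^*).$$

Thus the algorithm does not stop, and the minimum in step 1 is at most 1/d. It follows that $\alpha_k(v^k)\ge d\,\psi_k(v^k)$, which says

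$$f_\lambda(x^k)+\nabla f_\lambda(x^k)(v^k-x^k)\le-\delta.$$

The numbers $h_k=f_\lambda(x^k)+\delta$ therefore satisfy

$$h_{k+1}\le\frac{k-1}{k+1}h_k+\frac{2C}{(k+1)^2}.$$

By induction, $h_k\le2C/(k+1)$ for k ≥ 2. Hence $h_{N+1}\le\delta$, that is, $\theta(x^{N+1})\le\lambda$. Q.E.D.

## Bi-Nonlinear Programs

The bound carries over to the products treated in [8]. Let θ = φχ on the compact convex set Γ, with both factors continuously differentiable. Suppose that φ is convex and nonpositive and that χ is concave and positive. The other case in [8] follows by changing both signs.

**Corollary.** Let $\chi^*$ be the least value of χ on the solution set, and put $K=\chi^*/\min_S\chi$. Suppose that φ and 1/χ have finite curvature constants $C_\varphi$ and $C_{1/\chi}$. If the error after N steps of (B) is at least ε, then

$$\sigma N\le\frac{2\chi^*\,(C_\varphi+|\theta^*|\,C_{1/\chi})\,\Phi(K)}{\varepsilon}+2\ln\frac{K^2\Delta}{\varepsilon}.$$

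*Proof:* The reciprocal ψ = 1/χ of a positive concave function is convex [8]. Since $\theta^*\le\lambda\le\theta_1\le0$, assumption (A) holds and $C\le C_\varphi+|\theta^*|C_{1/\chi}$. Apply (11). Q.E.D.

## Remarks

Algorithm (B) needs no knowledge of C, K or $\psi^*$. Algorithm (M) needs an upper bound on C in order to match δ to N, and its linear program is over a homogenization of Γ. The dependence on K can also be avoided by an outer search on λ with a convex method inside. Theorem 3 does so with a single loop and with the classical constant 2.

The problems in Theorem 2 have dimension of order 1/ε, as in the familiar lower bound for convex programs [7]. The theorem describes the worst case at each accuracy, not the asymptotic behavior on one problem. For a fixed smooth convex program on a compact set, exact line search has error o(1/k) [11].

Exactness of the constant is asserted only for exact line search. We do not have a closed form for Φ(K), but (5) determines it up to a bounded additive error for all K.

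## Appendix

We prove the two inequalities in (5).

**(I)** $\Phi(K)\ge1+W(K-1)$.

**(II)** $\Phi(K)\le5+W(K)$.

*Proof:* (I) The case K = 1 is clear. For K > 1 put

$$c=W(K-1),\qquad b=1+1/c,\qquad b'=b\,(1-1/K).$$

Since $(K-1)(b-1)=e^c>1$, we have b′ > 1. Take a = 1 on (0, b) and a = 1/K on [b, ∞). Then R equals b/(b − m) on [1, b′], equals K on [b′, b), and equals 1 on [b, ∞). Hence

$$\int_1^\infty\frac R{m^2}\,dm=\Big(1-\frac1{b'}+\frac{\ln[(K-1)(b-1)]}b\Big)+\frac1{b'}+\frac1b=1+\frac{1+c}b=1+c.$$

(II) Fix $a\in\mathcal A_K$. Let E denote expectation with respect to the probability measure $dm/m^2$ on [1, ∞). Put $u(m)=\ln(KQ(m))\ge0$ and $u_1=u(1)$.

Apply (7) with s = 1 and $w=m^{-2}$. Here $m_qw(m_q)$ is the probability that Q ≤ q, so the last integral in (7) equals $u_1-Eu$. Thus

$$(21)\qquad ER\le2+E\ln R+u_1-Eu.$$

By (8), for every s ≥ 1,

$$\int_s^\infty\frac R{m^2}\,dm\le\frac2s\,[1+\ln2+u(s)].$$

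Integration against ds/s gives

$$E(R\ln m)\le2(1+\ln2+Eu).$$

The inequality ln z ≤ z − 1, with $z=\frac14R\ln m$, gives

$$\ln R\le\tfrac14R\ln m-1+\ln4-\ln\ln m.$$

Since ln m has the standard exponential distribution, $E(-\ln\ln m)$ is Euler's constant, which is less than 0.58. Substitution in (21) yields

$$(22)\qquad ER\le u_1-\tfrac12Eu+3.82.$$

Write $q=Q(1)=e^{u_1}/K\le1$. By (3), Q ≥ q/2 on the interval [1, 1 + q/2], which has probability at least q/3. As u ≥ 0 everywhere, it follows that $Eu\ge\frac q3(u_1-\ln2)$. Then (22) gives

$$ER\le u_1-\frac{u_1e^{u_1}}{6K}+4.$$

If $u_1\le W(K)$, we are done. Otherwise $u_1=W(K)+t$ with t > 0, and $u_1e^{u_1}/K\ge e^t$. Since $t-e^t/6\le\ln6-1<1$, we again obtain $ER\le W(K)+5$. Q.E.D.
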